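# Prophet Inequalities for MDPs with Transition Predictions: The Bellman–Jensen Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2025) measure the value of transition predictions by the Bellman–Jensen gap, the difference in value between an offline oracle and an agent. Additive bounds on this gap do not say what *fraction* of the oracle's value the agent secures. We determine how far they can be strengthened to such a guarantee. Consider discounted MDPs with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. First, without predictions, the worst-case ratio of the oracle's value to the agent's is exactly $(1+(A-1)H)^{S-1}$. Second, exact predictions halve the exponent. For fixed $S$ and prediction horizon $K\le H$, the ratio is $\Theta((H/K)^{\lfloor (S-1)/2\rfloor})$, independently of $A$, under both fixed-horizon planning and receding-horizon control. Third, as $S$ grows, the horizon needed to secure almost all of the oracle's value has a sharp threshold at $K=SH$. Finally, one unpredictable action, or any positive prediction error, restores the exponent $S-1$ at every prediction horizon.

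## 1 Introduction

In many sequential decision problems, the agent sees forecasts of the coming transitions before it acts. Lu et al. (2025) model this by a discounted Markov decision process (MDP) in which predictions arrive in batches of $K$ steps. They compare the agent with an oracle that knows every future transition. Their Bellman–Jensen performance bound has three terms, which account for the finite horizon, prediction errors, and actions that cannot be predicted. An extended version (Lu et al., 2026) sharpens the horizon term to $O(\gamma^K/(1-\gamma))$ and proves matching lower bounds for the horizon and error terms.

These bounds are tight on the scale of the largest possible value, $H=1/(1-\gamma)$. That scale is uninformative in two situations. If $K\ll H$, then $\gamma^KH$ is nearly the whole range of values. If rewards are sparse, then the oracle's value may be far below $\gamma^KH$ even when $K\gg H$. In both, one would like a *prophet inequality*, that is, a bound on the ratio of the two values. Such bounds are known for predictions of rewards (Merlis et al., 2024). For predictions of transitions, examples with exponentially large ratios are known (Merlis, 2024, 2026), but we know of no matching upper bounds. Appendix A reviews the literature.

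We study this *Bellman–Jensen ratio* for each of the three sources of loss. Our contributions are as follows.

**An Exact Formula for the Maximal Ratio.** The largest factor by which predictions can multiply the optimal value is $\big(\frac{A-\gamma}{1-\gamma}\big)^{S-1}$ (Theorem 1).

**A Halved Exponent under Exact Predictions.** One step of exact prediction removes the dependence on $A$ and lowers the exponent of $H$ from $S-1$ to $\lfloor (S-1)/2\rfloor$. Further steps only replace $H$ by $H/K$, and receding-horizon control does not change this order (Theorem 2).

**A Sharp Threshold for the Prediction Horizon.** Additive bounds suggest that a few effective horizons of prediction suffice. A relative guarantee needs $S$ effective horizons, with leading constant exactly one (Theorem 3).

**Lower Bounds for Imperfect Predictions.** The halving requires predictions that are both exact and complete (Theorem 4).

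## 2 Discounted MDPs with Transition Predictions

We use the model of Lu et al. (2025). An MDP has $S\ge2$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $x_+=\max\{x,0\}$.

### 2.1 Transition Tables and Predictions

The dynamics are driven by i.i.d. random *tables* $\sigma_1,\sigma_2,\ldots:\mathcal S\times\mathcal A\to\mathcal S$, through $s_{t+1}=\sigma_{t+1}(s_t,a_t)$. The entry $\sigma_t(s,a)$ has law $P(\cdot\mid s,a)$. Entries of the same table may be dependent, as when they share a price or weather signal.

An *exact prediction* reveals a whole table. An *imperfect prediction* $\hat\sigma_t$ reports a distribution $\hat\sigma_t(\cdot\mid s,a)$ for each action in a set $\mathcal A^-\subseteq\mathcal A$. Given the predictions, the other actions still follow $P$. We measure the prediction error by the expected worst-row total variation distance,
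$$\mathbb E\max_{s\in\mathcal S,\ a\in\mathcal A^-}\big(1-\hat\sigma_t(\sigma_t(s,a)\mid s,a)\big).$$

### 2.2 Decision Protocols and the Bellman–Jensen Ratio

Let $X_t(j)$ be the maximum of $\sum_{k\ge0}\gamma^kr(s_{t+k},a_{t+k})$ over all action sequences, starting from $s_t=j$. It is a function of $\sigma_{t+1},\sigma_{t+2},\ldots$. We compare four values.

- $V_{\rm MDP}$ is the optimal value without predictions.
- $V_K$ is the optimal value under *fixed-horizon planning*. At times $0,K,2K,\ldots$, the agent sees the next $K$ tables and chooses $K$ actions.
- $V_K^{\rm RH}$ is the optimal value under *receding-horizon control*, where $a_t$ may depend on $\sigma_1,\ldots,\sigma_{t+K}$.
- $V_{\rm off}(s)=\mathbb E X_0(s)$ is the value of the offline oracle.

They satisfy $V_{\rm MDP}\le V_K\le V_K^{\rm RH}\le V_{\rm off}$. For exact predictions, the Bayesian Bellman equation of Lu et al. (2025) reads
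$$V_K(s)=\mathbb E\max_{a_0,\ldots,a_{K-1}}\Big[\sum_{t<K}\gamma^tr(s_t,a_t)+\gamma^KV_K(s_K)\Big],\qquad s_0=s.\tag{1}$$

**Definition 1 (Bellman–Jensen Ratio).** Let $R_K(S,\gamma)$ and $R_K^{\rm RH}(S,\gamma)$ be the suprema of $V_{\rm off}(s)/V_K(s)$ and $V_{\rm off}(s)/V^{\rm RH}_K(s)$, respectively. They range over all MDPs with $S$ states, all finite action sets, all table laws, and all states with $V_{\rm off}(s)>0$. The *maximal ratio* $R_0(S,A,\gamma)$ is the corresponding supremum of $V_{\rm off}(s)/V_{\rm MDP}(s)$ with $A$ actions.

## 3 The Maximal Bellman–Jensen Ratio

We begin with the multiplicative counterpart of the maximal Bellman–Jensen gap. The proof is in Appendix B.

**Theorem 1 (Exact Prophet Inequality).** *For all $S,A\ge2$ and $\gamma\in(0,1)$,*
$$R_0(S,A,\gamma)=\big(1+(A-1)H\big)^{S-1}=\Big(\frac{A-\gamma}{1-\gamma}\Big)^{S-1}.$$
*The supremum is approached by MDPs in which $V_K=V_{\rm off}$ for every $K\ge1$.*

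**Interpretation.** The extremal MDP is a ladder on which progress is rare and a wrong action sends the agent to the bottom. The oracle can wait on a rung for the whole effective horizon, whereas the agent falls after a constant number of steps. Each rung therefore contributes a factor of order $AH$. The upper bound shows that no other structure or reward function does better.

## 4 Analyzing the Ratio under Exact Predictions

### 4.1 Short Prediction Horizons

The next theorem is the multiplicative form of the finite-horizon term. The proof is in Appendix C.

**Theorem 2 (Halved Exponent).** *Let $d=\lfloor (S-1)/2\rfloor$. For all $K\ge1$ and $\gamma\in(0,1)$,*
$$\frac14\Big(1+(2^{1/K}-1)H\Big)^{d}\ \le\ R_K(S,\gamma)\ \le\ 12\Big(2+\frac1{1-\gamma^K}\Big)^{d}$$
*and*
$$R_K^{\rm RH}(S,\gamma)\ \ge\ \frac14\Big(1+\frac{H}{15K}\Big)^{d}.$$
*Both lower bounds hold with two actions.*

We have $1/(1-\gamma^K)\le1+H/K$ and $R^{\rm RH}_K\le R_K$, which gives the following.

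**Corollary 1.** *For fixed $S$, both $R_K$ and $R_K^{\rm RH}$ are $\Theta\big((H/K)^{\lfloor (S-1)/2\rfloor}\big)$, uniformly over $\gamma$ and $1\le K\le H$.*

**Interpretation.** An agent that sees the next table can stay in any *single* state for as long as the oracle can. To outlast this agent, the oracle needs a choice between *two* states whose consequences lie beyond the prediction window. Each factor of $H/K$ thus costs two states.

For $K=1$, the bounds are $\frac14(1+H)^d$ and $12(2+H)^d$. They agree up to an absolute constant whenever $S\le H$. Corollary 1 also addresses the question of Lu et al. (2025) about the advantage of receding-horizon control: for the worst-case ratio, the advantage is bounded by a factor depending only on $S$.

**Remark:** These orders do not require a small oracle value. If $S\ge3$ and $H\ge 2d$, the same construction gives $V_{\rm off}(s)\ge H/15$ together with $V_K^{\rm RH}(s)\le 2H(15dK/H)^d$.

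### 4.2 Long Prediction Horizons

We now ask when the ratio is close to one. The proof is in Appendix D.

**Theorem 3 (Horizon Threshold).**

*(a) If $x=(K+1)/H\ge S$, then every MDP with $S$ states satisfies*
$$V_{\rm off}(s)-V_K(s)\le (ex/S)^Se^{-x}\,V_{\rm off}(s)\qquad\text{for all }s.$$

*(b) For $S\ge4$ and every $K\ge1$,*
$$1-\frac1{R_K(S,\gamma)}\ \ge\ \frac12\binom K{S-3}(1-\gamma)^{S-3}\gamma^{K-S+4}.$$

*(c) Fix $\gamma$ and $\kappa>0$, put $K=\lceil\kappa SH\rceil$, and let $S\to\infty$. If $\kappa>1$, then $R_K\to1$ and $R^{\rm RH}_K\to1$. If $\kappa<1$, then*
$$\liminf R_K\ \ge\ \liminf R_K^{\rm RH}\ \ge\ \min\{1/\kappa,\,H\}\ >\ 1.$$

**Interpretation.** When rewards are hard to reach, most of the discounted value can be earned near time $SH$. Part (a) shows that it cannot be earned much later, even by the oracle. Part (c) shows that the predictions must reach that far. Part (b) limits any relative version of the $O(\gamma^K\sqrt K)$ bound of Lu et al. (2025): the factor $\sqrt K$ must be replaced by one of order at least $K^{S-3}$.

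## 5 Analyzing the Ratio under Imperfect Predictions

Fix any $1\le K\le\infty$. Consider an agent that observes its state at every step and holds imperfect predictions of the next $K$ tables. Let $R^{\rm imp}$ be the supremum of $V_{\rm off}(s)$ divided by this agent's optimal value, over the instances with $S$ states and $A$ actions described below. The proof is in Appendix E.

**Theorem 4 (Restored Exponent).**

*(a) Suppose that $u$ actions are unpredictable, where $1\le u<A$, and the rest are predicted exactly. Then*
$$\tfrac14(uH)^{S-1}\le R^{\rm imp}\le\big(1+(u+1)H\big)^{S-1}.$$

*(b) Suppose that all actions are covered, with prediction error at most $\epsilon\in(0,1]$. Then*
$$\tfrac\epsilon4\big((A-1)H\big)^{S-1}\le R^{\rm imp}\le\big(1+(A-1)H\big)^{S-1}.$$

*The lower bounds hold with independent table entries and calibrated predictions, and they also apply to fixed-horizon planning.*

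**Interpretation.** For fixed $S$, $A$ and $\epsilon$, both ratios are $\Theta(H^{S-1})$, the same order as with no predictions. For large $H$, one step of exact prediction for all actions thus gives a better guarantee than infinitely many steps for all actions but one. Part (b) holds because a forecast can have small total variation error and still miss every rare event that carries value.

## 6 Conclusion

We determined the maximal Bellman–Jensen ratio exactly, its order in $H$ and $K\le H$ under exact predictions, and its order in $H$ under imperfect predictions. We also located the prediction horizon at which the ratio approaches one.

**Limitations and Future Directions.** For $K\ge2$, Theorem 2 determines the base of the exponential in $S$ only up to a constant factor. Theorem 3 places the degree of the polynomial prefactor between $S-3$ and $S$. The examples for Theorems 1–3 use a signal shared by the entries of a table, so the ratios may be smaller when all entries are independent. The upper bounds in Theorem 4 assume state feedback. Finally, our results concern nonnegative rewards and do not transfer to ratios of costs.

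## References

- D. B. Brown, J. E. Smith and P. Sun (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58(4).
- L. E. Dubins and L. J. Savage (1965). *How to Gamble If You Must*. McGraw-Hill.
- T. P. Hill and R. P. Kertz (1992). A survey of prophet inequalities in optimal stopping theory. *Contemporary Mathematics* 125.
- J. Kim and V. Perchet (2026). Effective horizons for prophet inequalities with discounted i.i.d. rewards. arXiv:2606.30118.
- U. Krengel and L. Sucheston (1978). On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*.
- T. L. Lai and H. Robbins (1976). Maximally dependent random variables. *PNAS* 73(2).
- C. Lu, Z. Chen, T. Li, C. Wu and A. Wierman (2025). Reinforcement learning with imperfect transition predictions: A Bellman-Jensen approach. arXiv:2510.18687.
- C. Lu, Z. Chen, T. Li, C. Wu and A. Wierman (2026). Reinforcement learning with multi-step transition predictions: A Bellman theory. arXiv:2610.32887.
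- N. Merlis (2024). Reinforcement learning with lookahead information. arXiv:2406.02258.
- N. Merlis (2026). Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418.
- N. Merlis, D. Baudry and V. Perchet (2024). The value of reward lookahead in reinforcement learning. arXiv:2403.11637.
- C. A. O'Cinneide (1999). Phase-type distributions: open problems and a few properties. *Stochastic Models* 15(4).
- C. Pla, H. Richard, M. Abeille, N. Merlis and V. Perchet (2025). On the hardness of reinforcement learning with transition look-ahead. arXiv:2510.19372.
- C. Pla, H. Richard, M. Abeille and V. Perchet (2026). Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.
- E. Samuel-Cahn (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4).
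- R. Yao (2002). A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models* 18(1).

# Appendices

## A Related Literature

**MDPs with Transition Predictions.** The model and the additive theory are due to Lu et al. (2025, 2026). Pla et al. (2025, 2026) study the complexity of planning and learning with a rolling window of predictions. We compare values in a known model and impose no computational restriction.

**Multiplicative Value of Lookahead.** The closest work is Merlis et al. (2024), who characterize the competitive ratio of *reward* lookahead in episodic MDPs. There, the oracle's advantage is at most polynomial in the numbers of states, actions and steps. For transitions, Merlis (2024) gives a chain on which one-step lookahead gains a factor exponential in the episode length. Merlis (2026) shows, using exponentially many states, that fixed batches can lose a factor exponential in $K$. Our examples borrow the chain from the former and the blind choice at a batch boundary from the latter. They make the ratio grow with $H$ at a fixed number of states, and we prove matching upper bounds.

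**Prophet Inequalities.** The classical factor two (Krengel and Sucheston, 1978) concerns optimal stopping, with one active and one absorbing state. Kim and Perchet (2026) study the discounted i.i.d. case. From this literature we take the use of rare large prizes in extremal examples (Hill and Kertz, 1992) and the splitting of a reward into a threshold and an excess (Samuel-Cahn, 1984).

**Proof Techniques.** Telescoping the agent's value along the oracle's path is standard in information relaxation (Brown et al., 2010). Bounding a goal-reaching probability by an excessive function follows Dubins and Savage (1965). Lemma 2 uses the bound of Lai and Robbins (1976) on maxima of dependent variables. Lemma 4 is an analogue, for the oracle's value, of the steepest-increase property of phase-type densities, conjectured by O'Cinneide (1999) and proved by Yao (2002).

## B Proof of Theorem 1

The following conventions apply to the upper bounds in Theorems 1, 2 and 4. Let $v$ be the agent's value function. The proofs use only that rewards are nonnegative, and adding $\zeta>0$ to all rewards adds $\zeta H$ to all values. By letting $\zeta\downarrow0$ at the end, we may therefore assume $v>0$. We label the states so that
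$$0<v_1\le v_2\le\cdots\le v_S.$$
A state is *reachable at time $t$* if some action sequence leads to it from the initial state $s$ under the tables $\sigma_1,\ldots,\sigma_t$.

The proof has four steps. We first isolate the property of $v$ that we need. We then build a concave potential for the best reachable state and use it to bound the oracle's value. Finally, we give a matching example.

**Step 1: Covers.** Let $m\ge2$. An *$m$-cover* of $v$ assigns to each state $j$ a list of $m$ pairs $(r_{j,k},Z_{j,k})$. Here $r_{j,k}\ge0$ is a constant and $Z_{j,k}\in[v_1,v_S]$ is a function of one table $\sigma$. We require
$$r_{j,k}+\gamma\,\mathbb EZ_{j,k}\le v_j,\tag{2}$$
and, for every action $a$,
$$r(j,a)\le\max_kr_{j,k},\qquad v_{\sigma(j,a)}\le\max_kZ_{j,k},\qquad r(j,a)+\gamma v_{\sigma(j,a)}\le\max_k(r_{j,k}+\gamma Z_{j,k}).\tag{3}$$
For $v=V_{\rm MDP}$, the pairs $(r(j,a),v_{\sigma(j,a)})$ form an $A$-cover by the Bellman equation. The upper bound therefore follows from the next statement, which Steps 2 and 3 prove.

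**Proposition 1.** *If $v$ has an $m$-cover, then $V_{\rm off}\le f^{S-1}v$, where $f=1+(m-1)H$.*

**Step 2: Constructing the Potential.**

**Lemma 1 (Proof in Appendix B.1).** *Let $\beta\in(0,1)$, $n\le S$ and $0\le c_1\le\cdots\le c_n$. Let $\theta_1,\ldots,\theta_n>0$ satisfy*
$$\frac{\theta_j}{\theta_{j+1}}=\frac{v_{j+1}+c_{j+1}}{v_{j+1}+c_j}\qquad(j<n),$$
*and put $\varphi(x)=\min_{j\le n}\theta_j(x+c_j)$. Then $\varphi$ is increasing, and for every $j\le n$:*

*(i) $\varphi(x)=\theta_j(x+c_j)$ at $x=v_j$ and, if $j<S$, at $x=v_{j+1}$.*

*(ii) If a number $\rho$ and a bounded random variable $Z$ satisfy $\rho+\beta\,\mathbb EZ\le v_j+(1-\beta)c_j$, then $\theta_j\rho+\beta\,\mathbb E\varphi(Z)\le\varphi(v_j)$.*

Define
$$\mu_j=v_j-\gamma v_1,\qquad W_j=\mu_1+\cdots+\mu_j,\qquad c_j=H(mW_j-\mu_j).$$
Then $c_1=(m-1)v_1$ and $c_j\ge H(m-1)W_j\ge H\mu_j$. Also
$$c_{j+1}=c_j+H\mu_j+H(m-1)\mu_{j+1}.$$
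Apply Lemma 1 with $\beta=\gamma$, $n=S-1$ and $\theta_{S-1}=f/m$. Since $f\ge m\ge2$, every $\theta_j$ is at least one, and
$$\frac{\theta_j}{\theta_{j+1}}\le\frac{fv_{j+1}+2c_j}{v_{j+1}+c_j}\le f.$$
Hence $\theta_1\le f^{S-1}/m$, and
$$\varphi(v_s)\le\theta_1\big(v_s+(m-1)v_1\big)\le f^{S-1}v_s.\tag{4}$$

**Step 3: Bounding the Oracle's Value.** Put $\bar r_j=\max_{i\le j,\,a}r(i,a)$ and $\bar Z_j=\max_{i\le j,\,a}v_{\sigma(i,a)}$. A maximum of nonnegative numbers is at most their sum, so (2) and (3) give
$$\bar r_j+\gamma\,\mathbb E\bar Z_j\le\gamma v_1+\sum_{i\le j}\sum_k\big(r_{i,k}+\gamma\,\mathbb E[Z_{i,k}-v_1]\big)\le\gamma v_1+mW_j=v_j+(1-\gamma)c_j.$$
By Lemma 1(ii) and $\theta_j\ge1$,
$$\bar r_j+\gamma\,\mathbb E\varphi(\bar Z_j)\le\varphi(v_j)\qquad(j<S).\tag{5}$$
The top state needs a separate estimate.

**Lemma 2 (Proof in Appendix B.2).** $\mathbb E\max_jX_0(j)\le\frac fm(v_S+c_{S-1})=\varphi(v_S)$.

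Let $J_t$ be the largest state reachable at time $t$, and let $\tau=\inf\{t:J_t=S\}$, with $\gamma^\infty=0$. Every action sequence earns at most
$$\sum_{t<\tau}\gamma^t\bar r_{J_t}+\gamma^\tau\max_jX_\tau(j).$$
Since $\tau$ is a stopping time and the tables are i.i.d., Lemma 2 gives
$$V_{\rm off}(s)\le\mathbb E\Big[\sum_{t<\tau}\gamma^t\bar r_{J_t}+\gamma^\tau\varphi(v_S)\Big].$$
By (5), the process $\sum_{k<t}\gamma^k\bar r_{J_k}+\gamma^t\varphi(v_{J_t})$, stopped at $\tau$, is a bounded supermartingale. The right side is therefore at most $\varphi(v_s)$. With (4), this proves Proposition 1.

**Step 4: A Matching Example.** Take states $1,\ldots,S$, with reward one in state $S$ and zero elsewhere. Each table draws a uniformly random *correct* action and, independently, a *promotion* with probability $p$. Every incorrect action leads to state $1$. The correct action leads from $j$ to $\min\{j+1,S\}$ under a promotion, and stays at $j$ otherwise.

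Always playing the correct action is optimal for the oracle and needs only one step of prediction. Thus $V_K=V_{\rm off}$ for all $K$, and
$$V_{\rm off}(1)=H\Big(\frac{\gamma p}{1-\gamma+\gamma p}\Big)^{S-1}.$$
Without predictions, all actions have the same kernel. For $v=V_{\rm MDP}$, put $D_j=v_{j+1}-v_j$ for $j<S$ and $D_S=0$. The Bellman equations give $v_1=H\gamma pD_1/A$ and
$$D_j=\mathbf 1\{j=S-1\}+\frac\gamma A\big(pD_{j+1}+(1-p)D_j\big)\qquad(j<S).$$
Solving,
$$V_{\rm MDP}(1)=H\Big(\frac{\gamma p}{A-\gamma+\gamma p}\Big)^{S-1}.$$
As $p\downarrow0$, the ratio tends to $\big(\frac{A-\gamma}{1-\gamma}\big)^{S-1}$. ∎

### B.1 Proof of Lemma 1

Write $\ell_j(x)=\theta_j(x+c_j)$. Each $\ell_j$ is increasing, so $\varphi$ is increasing. The difference $\ell_i-\ell_{i+1}$ is nondecreasing and vanishes at $v_{i+1}$. For $x\in\{v_j,v_{j+1}\}$, we therefore have $\ell_i(x)\ge\ell_{i+1}(x)$ when $i<j$, and $\ell_i(x)\le\ell_{i+1}(x)$ when $i\ge j$. This proves (i). For (ii), use $\varphi\le\ell_j$:
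$$\theta_j\rho+\beta\,\mathbb E\varphi(Z)\le\theta_j(\rho+\beta\,\mathbb EZ+\beta c_j)\le\theta_j(v_j+c_j)=\varphi(v_j).\qquad∎$$

### B.2 Proof of Lemma 2

Let $L_1,\ldots,L_m$ take values in $[0,1]$, with means $q_1,\ldots,q_m$, and put $\vartheta=1-2/m$. By convexity,
$$\mathbb E(L_k-q_k-\vartheta)_+\le q_k(1-q_k-\vartheta)_+\le(1-\vartheta)^2/4=1/m^2.$$
For any joint law, it follows that
$$\mathbb E\max_k(L_k-q_k)_+\le\vartheta+\sum_k\mathbb E(L_k-q_k-\vartheta)_+\le1-\frac1m.\tag{6}$$

Let $\Delta=v_S-v_1$, and let $e_t(j)=\max_k(Z_{j,k}-\mathbb EZ_{j,k})_+$, evaluated at the table $\sigma_{t+1}$. Then $0\le e_t(j)\le\Delta$. From (6) and (2), respectively,
$$\mathbb Ee_t(j)\le(1-1/m)\Delta,\qquad\gamma\,\mathbb Ee_t(j)\le\sum_k\gamma\,\mathbb E[Z_{j,k}-v_1]\le m\mu_j.\tag{7}$$
By (2) and (3), every action satisfies $r(j,a)+\gamma v_{\sigma_{t+1}(j,a)}\le v_j+\gamma e_t(j)$. Telescoping along a path gives
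$$X_0(j)\le v_j+\gamma e_0(j)+\sum_{t\ge1}\gamma^{t+1}\sum_ie_t(i).$$
If $\Delta=0$, the right side is $v_S$ and the lemma follows from $f\ge m$. Otherwise, $e_0(j)\le\Delta$ implies
$$v_j+e_0(j)\le v_S+(v_j-v_1)e_0(j)/\Delta\le v_S+\mu_je_0(j)/\Delta.$$
Using this for $j<S$, we obtain
$$\max_jX_0(j)\le v_S+\sum_{t\ge0}\gamma^{t+1}e_t(S)+\sum_{j<S}\Big(\frac{\mu_je_0(j)}\Delta+\sum_{t\ge1}\gamma^{t+1}e_t(j)\Big).$$
Put $y=\gamma H=H-1$, so that $1+(1-1/m)y=f/m$. By (7) and $\Delta\le v_S$,
$$\mathbb E\max_jX_0(j)\le\frac fm\,v_S+\Big(1-\frac1m+my\Big)W_{S-1}.$$
Finally, $c_{S-1}\ge(m-1)HW_{S-1}$, and
$$\frac fm(m-1)H-\Big(1-\frac1m+my\Big)=\frac{(m-1)^2}m(1+y+y^2)-y\ge\frac{1-y+y^2}2>0.\qquad∎$$

## C Proof of Theorem 2

Steps 1–3 prove the upper bound, and Step 4 gives the examples. Let $v=V_K$, $\beta=\gamma^K$ and $h=1/(1-\beta)$. Block $b\ge0$ consists of the tables $\sigma_{bK+1},\ldots,\sigma_{(b+1)K}$.

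Let $Y_b(j)$ be the maximum inside (1), computed from state $j$ on block $b$. The vectors $Y_b$ are i.i.d., with $\mathbb EY_b(j)=v_j$ and $Y_b(j)\ge\beta v_1$. In this appendix we set
$$\mu_1=(1-\beta)v_1,\qquad\mu_j=v_j\ \ (j\ge2),\qquad W_j=\mu_1+\cdots+\mu_j,\qquad W_0=0.$$
Thus $\mathbb E[Y_b(j)-\beta v_1]\le\mu_j$ for all $j$. Let $J_b$ be the largest state reachable at time $bK$. It depends only on the blocks before $b$, and
$$\beta v_{J_{b+1}}\le\max_{i\le J_b}Y_b(i).\tag{8}$$

**Step 1: Bounding the Hitting Times.** We have
$$\mathbb E\max_{i\le j}Y_b(i)\le\mathbb E\Big[Y_b(j)+\sum_{i<j}\big(Y_b(i)-\beta v_1\big)\Big]\le v_j+W_{j-1}.$$
Apply Lemma 1 with $n=S$, $c_j=hW_{j-1}$ and $\theta_1=1$. By (8) and part (ii), $\beta^b\varphi(v_{J_b})$ is a nonnegative supermartingale.

Let $\tau_l=\inf\{b:J_b\ge l\}$. Optional stopping gives $\varphi(v_l)\,\mathbb E\beta^{\tau_l}\le\varphi(v_s)\le v_s$. For $l\ge2$, part (i) gives $\varphi(v_l)\ge\theta_{l-1}v_l$. Hence
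$$v_l\,\mathbb E\beta^{\tau_l}\le\alpha_1\cdots\alpha_{l-2}\,v_s,\qquad\text{where }\alpha_j=\frac{v_{j+1}+hW_j}{v_{j+1}+hW_{j-1}}\ge1.$$
A single $\alpha_j$ can be as large as about $h$. The exponent halves because two consecutive factors cannot both be that large.

**Lemma 3 (Proof in Appendix C.1).** *If $k\ge0$ and $2k+2\le S$, then $\alpha_1\cdots\alpha_{2k+1}\le3(2+h)^k$.*

Put $O_l=\sum_b\beta^b\,\mathbb P(J_b\ge l)$, so that $O_l\le h\,\mathbb E\beta^{\tau_l}\le h$. Lemma 3 with $k=\lfloor l/2\rfloor-1$ yields
$$\mu_1O_1\le v_s,\qquad\mu_lO_l\le3h(2+h)^{\lfloor l/2\rfloor-1}v_s\quad(l\ge2).\tag{9}$$

**Step 2: Bounding the Rewards.** Consider any action sequence, and let $i_b\le J_b$ be its state at time $bK$. Its reward in block $b$, discounted to time $bK$, is at most $Y_b(i_b)-\beta v_{i_{b+1}}$. Its return is therefore at most
$$v_s+\sum_b\beta^b\big(Y_b(i_b)-v_{i_b}\big)\le v_s+\sum_b\beta^b\sum_{l\le J_b}\big(Y_b(l)-\beta v_l\big)_+.$$
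Put $e_l=\mathbb E(Y_b(l)-\beta v_l)_+\le\mu_l$. Since $J_b$ and $Y_b$ are independent,
$$V_{\rm off}(s)\le v_s+\sum_{l<S}\mu_lO_l+e_SO_S.\tag{10}$$

To bound the last term, let $q_l=\mathbb P(Y_b(l)\ge\beta v_S)$. Markov's inequality gives $\beta(v_S-v_1)q_l\le\mu_l$. Moreover,
$$e_S=v_S-\mathbb E\min\{Y_b(S),\beta v_S\}\le(1-\beta q_S)(v_S-v_1)+\mu_1.$$
By (8), $\mathbb P(J_{b+1}=S)\le\sum_lq_l\,\mathbb P(J_b\ge l)$. Multiplying by $\beta^{b+1}$ and summing over $b$ gives
$$(1-\beta q_S)O_S\le\mathbf 1\{s=S\}+\beta\sum_{l<S}q_lO_l.$$
Combining these estimates with $\mu_1O_S\le v_1$, we get
$$e_SO_S\le(v_S-v_1)\mathbf 1\{s=S\}+\sum_{l<S}\mu_lO_l+v_1\le v_s+\sum_{l<S}\mu_lO_l.\tag{11}$$

**Step 3: Combining the Estimates.** For $2\le l\le S-1$, the exponent in (9) lies in $\{0,\ldots,d-1\}$ and takes each value at most twice. By (9)–(11),
$$V_{\rm off}(s)\le2v_s+2\sum_{l<S}\mu_lO_l\le\Big(4+12h\,\frac{(2+h)^d-1}{1+h}\Big)v_s\le12(2+h)^dv_s.$$

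**Step 4: The Lower Bounds.** These are trivial for $d=0$, so let $d\ge1$. The states are pairs $(g,c)$ with level $g\in\{1,\ldots,d\}$ and bit $c\in\{0,1\}$, together with an absorbing sink. If $S$ is even, add an isolated state. The actions are $0$ and $1$. The reward is one at level $d$ and zero elsewhere, and the initial state is $s=(1,0)$.

Table $t$ draws three independent variables: a *promotion* with probability $p$, a *test* with probability $\eta>0$, and a fair bit $B_t$. Let $g'=\min\{g+1,d\}$ under a promotion, and $g'=g$ otherwise. Action $a$ leads from $(g,c)$

- to $(g',c)$, if there is no test;
- to $(g',a)$, if there is a test and $c=B_t$;
- to the sink, if there is a test and $c\ne B_t$.

For $z\in(0,1)$, define
$$G(z)=\sum_{t\ge0}z^t\,\mathbb P\big(\mathrm{Bin}(t,p)\ge d-1\big)=\frac1{1-z}\Big(\frac{pz}{1-z+pz}\Big)^{d-1}.$$
Then
$$\lim_{p\downarrow0}\frac{G(\gamma)}{G(\gamma z)}=z\big(1+(z^{-1}-1)H\big)^d.\tag{12}$$
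The oracle passes the first test with probability $1/2$, independently of the promotions. It can then pass every later test. So $V_{\rm off}(s)\ge G(\gamma)/2$.

*Fixed-horizon planning.* Take $\eta=1$ and condition on the promotions. The state at time $bK$ is independent of $B_{bK+1}$. The agent therefore avoids the sink up to time $t$ with probability at most $2^{-\lceil t/K\rceil}\le z^t$, where $z=2^{-1/K}\ge1/2$. Thus $V_K(s)\le G(\gamma z)$, and (12) gives the first lower bound.

*Receding-horizon control.* Choose $\eta$ with $(1-\eta)^K=1/2$, and condition on the times of all tests and promotions. Call a test in table $t>K$ *blind* if the preceding $K$ tables contain no test. In that case, the state at time $t-1$ was determined without seeing $B_t$. Each blind test therefore halves the probability of avoiding the sink.

Now split the tables into consecutive groups of $2K$. Independently and with probability $1/4$, a group has no test in its first half and at least one in its second half. Such a group contains a blind test. Given only the promotions, the agent thus avoids the sink up to time $t$ with probability at most
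$$(7/8)^{\lfloor t/(2K)\rfloor}\le\tfrac87z^t,\qquad z=(7/8)^{1/(2K)}.$$
Hence $V^{\rm RH}_K(s)\le\frac87G(\gamma z)$. We have $z\ge7/8$ and $z^{-1}-1\ge\frac{\ln(8/7)}{2K}\ge\frac1{15K}$, so (12) gives the second lower bound.

For the remark in Section 4.1, take $p=d/H$ in the last construction. Since $\gamma\ge1/2$,
$$V_{\rm off}(s)\ge\frac H2\Big(1+\frac1{\gamma d}\Big)^{-(d-1)}\ge\frac H{2e^2}\ge\frac H{15}.$$
On the other hand, $V_K^{\rm RH}(s)\le\frac87G(z)\le\frac8{7z}\,p^{d-1}(15K)^d\le2H(15dK/H)^d$. ∎

### C.1 Proof of Lemma 3

For $j\ge2$, let $w_j=W_{j-1}/v_j$. Define
$$\psi(x)=\frac{1+hx}{2+hx}<1,\qquad g(x,y)=\frac{1+hy}{1+hy\,\frac x{1+x}}.$$
For $j\ge2$ we have $W_j=W_{j-1}+v_j$ and $v_{j+1}\ge v_j$. These give $\alpha_j=g(w_j,w_{j+1})$ and $w_{j+1}\le1+w_j$. We claim that
$$\alpha_j\alpha_{j+1}\le(2+h)\,\frac{\psi(w_{j+2})}{\psi(w_j)}\qquad(2\le j\le S-2).\tag{13}$$
With $(x,y,z)=(w_j,w_{j+1},w_{j+2})$, the claim is that
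$$F:=\psi(x)\,g(x,y)\cdot\frac{2+hz}{1+hz\,\frac y{1+y}}\le2+h.$$
The function $g$ increases in its second argument, and $h\ge1$. Hence, for every $0\le y'\le1+x$,
$$\psi(x)g(x,y')\le\psi(x)g(x,1+x)=\frac{1+h+hx}{2+hx}\le\frac{1+h}2.\tag{14}$$

If $y\ge1$, the last factor of $F$ is at most two, and (14) gives $F\le1+h$.

If $y<1$, that factor increases in $z$. Using $z\le1+y$,
$$F\le\psi(x)\,\frac{2+h+hy}{1+hy\,\frac x{1+x}}.$$
The right side is a ratio of positive affine functions of $y$, so its maximum over $[0,1]$ is at an endpoint. At $y=0$ it is at most $2+h$. At $y=1$ it equals $2\psi(x)g(x,1)$, which is at most $1+h$ by (14). This proves (13).

Multiply (13) over $j=2,4,\ldots,2k$. Since $\alpha_1=1+hw_2$ and $hw_2=v_1/v_2\le1$,
$$\alpha_1\cdots\alpha_{2k+1}\le\frac{\alpha_1}{\psi(w_2)}(2+h)^k=(2+hw_2)(2+h)^k\le3(2+h)^k.\qquad∎$$

## D Proof of Theorem 3

**Step 1: Proof of Part (a).** Fix the MDP and the initial state. Let $\Phi(\gamma)$ denote $V_{\rm off}(s)$ as a function of the discount factor.

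**Lemma 4 (Proof in Appendix D.1).** *The function $(1-\gamma)^S\gamma^{1-S}\Phi(\gamma)$ is nonincreasing on $(0,1)$.*

The agent can match the oracle's first $K$ rewards. For $\gamma\le\gamma_1<1$ and $t\ge K$, we have $\gamma^t\le(\gamma/\gamma_1)^K\gamma_1^t$. Therefore
$$V_{\rm off}(s)-V_K(s)\le\Big(\frac\gamma{\gamma_1}\Big)^K\Phi(\gamma_1)\le\Big(\frac\gamma{\gamma_1}\Big)^{K+1-S}\Big(\frac{1-\gamma}{1-\gamma_1}\Big)^S\Phi(\gamma).$$
Choose $1-\gamma_1=S/(K+1)$, which is allowed because $S\le x<K+1$. The coefficient of $\Phi(\gamma)$ becomes
$$\Big(1-\frac{x-S}{K+1-S}\Big)^{K+1-S}\Big(\frac xS\Big)^S\le e^{S-x}\Big(\frac xS\Big)^S.$$
This proves (a). The bound decreases in $x\ge S$. For $\kappa>1$ it is thus at most $(\kappa e^{1-\kappa})^S\to0$, which proves the first half of (c).

**Step 2: Proof of Part (b).** Let $n=S-3$. Take states $1,\ldots,n$, two *paying* states indexed by a bit, and an absorbing sink. The reward is one in the paying states and zero elsewhere. Each table draws a promotion with probability $p$ and an independent fair bit $B_t$.

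A promotion moves state $j<n$ to $j+1$, and moves state $n$ to the paying state named by the action. Without a promotion, these states stay put. Paying state $c$ moves to the paying state named by the action if $c=B_t$, and to the sink otherwise.

From state $1$, the oracle is paid at every time from the $n$th promotion onward, and no policy is paid earlier. So
$$V_{\rm off}(1)=H\Big(\frac{\gamma p}{1-\gamma+\gamma p}\Big)^n\le H(\gamma pH)^n.$$
If the first block contains at least $n$ promotions, the agent is in the sink at time $K+1$ with probability at least $1/2$. Hence
$$V_{\rm off}(1)-V_K(1)\ge\tfrac12\gamma^{K+1}H\,\mathbb P\big(\mathrm{Bin}(K,p)\ge n\big).$$
Dividing and letting $p\downarrow0$ proves (b).

**Step 3: The Lower Bound in Part (c).** Fix an integer $m\ge2$ and $0<\lambda<\min\{1-\kappa,\gamma\}$. Choose $p\in(0,1)$ with $\lambda=\gamma p/(1-\gamma+\gamma p)$. Take an initial state $s$, positions $1,\ldots,S-3$, an absorbing goal and an absorbing sink. The reward is one at the goal and zero elsewhere.

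Each table is a *tick* with probability $p$, and each tick is independently *lucky* with probability $\xi$. A tick moves position $j\ge2$ to $j-1$. It moves position $1$ to the goal if it is lucky, and to the sink otherwise. Without a tick, positions do not change. The only decision is at $s$, where action $i\in\{0,\ldots,m-1\}$ leads to position $n+i$, with $n=S-m-2$.

Let $1+T_j$ be the index of the $j$th tick among $\sigma_2,\sigma_3,\ldots$. Then $T_j$ is a sum of $j$ independent geometric variables, and $\mathbb E\gamma^{T_j}=\lambda^j$. The return of action $i$ is
$$Q_i=H\gamma^{1+T_{n+i}}\,\mathbf 1\{\text{tick }n+i\text{ is lucky}\}.$$
So $\mathbb EQ_i=C\xi\lambda^i$, where $C=H\gamma\lambda^n$. Two given ticks are both lucky with probability $\xi^2$. Hence
$$V_{\rm off}(s)=\mathbb E\max_iQ_i\ge C\xi\sum_{i<m}\lambda^i-m^2H\xi^2.$$

The agent decides after seeing $\sigma_1,\ldots,\sigma_K$, which determine the event $E=\{T_n\le K-1\}$. Outside $E$, the conditional mean of $Q_i$ is $\lambda^i$ times that of $Q_0$, so action $0$ is optimal. Therefore
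$$V_K^{\rm RH}(s)\le\mathbb EQ_0+\sum_{i\ge1}\mathbb E[Q_i\mathbf 1_E]\le C\xi(1+m\pi),\qquad\text{where }\pi=\lambda^{-n}\,\mathbb E[\gamma^{T_n}\mathbf 1_E].$$
Weighting a geometric law of parameter $p$ by $\gamma^t/\lambda$ gives the geometric law of parameter
$$\tilde p=1-\gamma(1-p)=\frac{1-\gamma}{1-\lambda}.$$
Thus $\pi=\mathbb P(\mathrm{Bin}(K-1,\tilde p)\ge n)$. This binomial has mean and variance at most $\kappa S/(1-\lambda)$, and $\kappa/(1-\lambda)<1$. By Chebyshev's inequality, $\pi\to0$ as $S\to\infty$.

Let $\xi\downarrow0$ for each $S$, and then let $S\to\infty$. This gives $\liminf R_K^{\rm RH}\ge\sum_{i<m}\lambda^i$. Finally, let $m\to\infty$ and $\lambda\uparrow\min\{1-\kappa,\gamma\}$. ∎

### D.1 Proof of Lemma 4

The function $\Psi(\gamma)=\gamma\Phi(\gamma)$ is an expected maximum of power series with nonnegative coefficients. It is therefore convex and locally Lipschitz on $(0,1)$.

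Fix a point $\gamma$ at which $\Psi$ is differentiable. Let $(s_t,a_t)$ be the path of the lexicographically first optimal action sequence, and write $r_t=r(s_t,a_t)$. The function $z\mapsto\mathbb E\sum_tz^{t+1}r_t$ lies below $\Psi$ and equals it at $\gamma$. Consequently,
$$\Psi'(\gamma)=\mathbb E\sum_t(t+1)\gamma^tr_t=\mathbb E\sum_{k\ge0}\sum_{t\ge k}\gamma^tr_t\le\mathbb E\sum_{k\ge0}\gamma^kX_k(s_k).$$
Let $\tau_j$ be the first time at which state $j$ is reachable. If $s_k=j$, then $\tau_j\le k$. The event $\{\tau_j\le k\}$ is independent of $X_k(j)$, so
$$\Psi'(\gamma)\le\sum_j\sum_k\gamma^k\,\mathbb P(\tau_j\le k)\,V_{\rm off}(j)=H\sum_j\mathbb E[\gamma^{\tau_j}]\,V_{\rm off}(j).$$
The oracle may reach $j$ at time $\tau_j$ and continue optimally. Since $\tau_j$ is a stopping time, this gives $\mathbb E[\gamma^{\tau_j}]V_{\rm off}(j)\le V_{\rm off}(s)$. Thus, almost everywhere,
$$\Psi'(\gamma)\le SH\,\Phi(\gamma)=\frac S{\gamma(1-\gamma)}\Psi(\gamma).$$
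It follows that $\big((1-\gamma)/\gamma\big)^S\Psi(\gamma)$ is nonincreasing. ∎

## E Proof of Theorem 4

**Step 1: The Upper Bounds.** In (b), the agent may ignore the predictions, so Theorem 1 applies.

In (a), the agent can attain the optimal value $v$ for one-step predictions. By the Bayesian Bellman equation of Lu et al. (2025),
$$v_j=\mathbb E\max\Big\{Y_j,\ \max_{a\notin\mathcal A^-}\big(r(j,a)+\gamma\,\mathbb Ev_{\sigma(j,a)}\big)\Big\},\qquad Y_j=\max_{a\in\mathcal A^-}\big(r(j,a)+\gamma v_{\sigma(j,a)}\big).$$
Let $\rho_j=\max_{a\in\mathcal A^-}r(j,a)$, so that $Y_j\in[\rho_j+\gamma v_1,\ \rho_j+\gamma v_S]$. Take the $u$ pairs $(r(j,a),v_{\sigma(j,a)})$ with $a\notin\mathcal A^-$, together with
$$\Big(\rho_j,\ \frac{Y_j-\rho_j}\gamma\Big)\qquad\text{and}\qquad\Big(0,\ \max_{a\in\mathcal A^-}v_{\sigma(j,a)}\Big).$$
These pairs satisfy (2) by the Bellman equation and (3) by construction. They form a $(u+2)$-cover, so Proposition 1 gives the bound.

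**Step 2: Constructing the Example.** Take states $1,\ldots,S$. There are $u$ actions called *gambles*. Every other action *waits*, meaning that it leaves the state unchanged.

In state $j<S$, each gamble leads to $j+1$ with probability $p$, and to state $1$ otherwise. In state $S$, the first gamble pays one, stays with probability $\eta\in(0,1/2]$, and otherwise leads to state $1$. The other gambles wait in state $S$. All other rewards are zero, and all table entries are independent.

Below $S$, the oracle can wait until some gamble succeeds, which happens with probability $p'=1-(1-p)^u$ per step. In state $S$, it can play the first gamble exactly when that gamble stays. Hence
$$V_{\rm off}(1)\ge\eta H\Big(\frac{\gamma p'}{1-\gamma+\gamma p'}\Big)^{S-1}.$$
To bound the value without predictions, define
$$w_1=\frac{H(\gamma p)^{S-1}}{1-\eta},\qquad w_j=w_1+\frac{(\gamma p)^{S-j}}{1-\eta}\quad(j\ge2).$$
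Then $\gamma\big(w_1+p(w_{j+1}-w_1)\big)\le w_j$ for $j<S$, and $1+\gamma\big(w_1+\eta(w_S-w_1)\big)\le w_S$. Also $\gamma w_j\le w_j$ for all $j$. So $w$ dominates its Bellman update, and $V_{\rm MDP}\le w$. Since $p'/p\to u$,
$$\liminf_{p\downarrow0}\frac{V_{\rm off}(1)}{V_{\rm MDP}(1)}\ge\eta(1-\eta)(uH)^{S-1}.\tag{15}$$

**Step 3: Specifying the Predictions.** For (a), let $\mathcal A^-$ consist of the waiting actions, and take $\eta=1/2$. The predictions are constant, so no agent that uses them can exceed $V_{\rm MDP}$. The claim follows from (15).

For (b), take $u=A-1$, $\eta=\epsilon/2$ and $\hat\sigma_t\equiv P$. These predictions are calibrated and again constant. A row with outcome probabilities $q$ and $1-q$ has expected error $2q(1-q)$. Summing over rows, the prediction error is at most
$$2\eta(1-\eta)+2uSp=\epsilon(1-\epsilon/2)+2uSp,$$
which is below $\epsilon$ for small $p$. Since $\eta(1-\eta)\ge\epsilon/4$, the claim follows from (15). ∎
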